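# Equilibria of Iterative Softassign and Maximum Entropy Doubly Stochastic Matrices of Large Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiňo (2007) analyzed the equilibria of iterative softmax (ISM), the renormalization dynamics inside self-organizing neural networks for assignment problems. Softmax enforces only half of the constraints of a one-to-one assignment. We study iterative softassign (ISA), which enforces all of them and acts on $N\times N$ doubly stochastic matrices. For every $N$, ISA and ISM have the same critical temperature. For all sufficiently large $N$ we prove three further results.

First, at every temperature, each stable equilibrium of ISA is a softened partial assignment, completed by a constant block. In an explicit temperature window, there is exactly one for each partial assignment. Second, we determine the shape of the doubly stochastic matrices of maximum entropy with any prescribed sum of squares. Up to permutations they are symmetric and have at most three kinds of rows, one of which occurs at most once. Three kinds are sometimes needed. This is the doubly stochastic form of a problem that Achlioptas and Naor (2005) treated by dropping the column constraints. Third, we find the exact edge density at which their second moment bound for $N$-colorings of random graphs breaks down.

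## 1 Introduction

Neural methods for assignment problems replace 0-1 variables by continuous weights and restore the constraints by repeated renormalization. In the self-organizing networks of Kwok and Smith (2005) the renormalization is a softmax, and the quality of the search depends sharply on its temperature. This led Tiňo (2007, 2009) to study the renormalization step as a dynamical system of its own, iterative softmax (ISM). His analysis rests on the fact that an ISM equilibrium has at most two distinct coordinates. The same equations govern the mean-field Potts model (Ellis and Wang, 1990).

In a one-to-one assignment, both the rows and the columns of the weight matrix must sum to one. The corresponding renormalization is softassign (Kosowsky and Yuille, 1994; Gold and Rangarajan, 1996). Iterating it gives the self-amplified softassign algorithm (Rangarajan, Yuille, and Mjolsness, 1999) with the cost term removed. We call this system iterative softassign (ISA). The two-value argument no longer applies, because each entry now has its own normalizing factor.

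The equilibria of ISA are the critical points of entropy plus a multiple of the squared norm on the doubly stochastic matrices. The same trade-off arises in the second moment method for graph coloring (Achlioptas and Naor, 2005) and community detection (Banks et al., 2016). There one needs the largest entropy of a doubly stochastic matrix of given norm. Achlioptas and Naor bounded it by discarding the column constraints, which decouples the rows. Coja-Oghlan and Vilenchik (2013) kept the column constraints and showed by local variations that, for large $N$, the coloring functional is maximized on a restricted domain by the constant matrix. To our knowledge, neither the maximizers at a given norm nor the stable equilibria of ISA have been identified before.

Here we determine the shape of both for all sufficiently large $N$ (theorems 5.4 and 5.5). The entropy problem, which has $(N-1)^2$ variables, is thereby reduced exactly to one with a block size and at most three free real parameters. The ISM critical temperature plays a part in the proof: it bounds the rate at which norm can be exchanged for entropy.

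The material is arranged as follows. Section 2 defines ISA and section 3 finds its critical temperature. Section 4 locates the large entries of the relevant equilibria, and section 5 derives their shape. Stable equilibria are counted, in a temperature window, in section 6. The coloring threshold is computed in section 7, and section 8 concludes.

## 2 Iterative softassign

Let $\mathcal B_N$, $N\ge2$, be the set of $N\times N$ doubly stochastic matrices, and let $\overline W$ be the matrix with all entries $1/N$. Rows and columns are called *lines*, and line sums are called *margins*. The space of matrices with zero margins is denoted by $\mathcal Z$. We write

$$\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij},\qquad \|X\|^2=\langle X,X\rangle,\qquad H(W)=-\sum_{i,j}W_{ij}\ln W_{ij}.$$

The matrices orthogonal to $\mathcal Z$ are those of the form $(u_i+v_j)$. On $\mathcal B_N$ we have $\|W-\overline W\|^2=\|W\|^2-1$. Scalar functions act on matrices entrywise.

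Fix a temperature $T>0$ and put $\beta=1/T$. ISM iterates the map $w_i\mapsto e^{\beta w_i}/\sum_k e^{\beta w_k}$ on probability vectors. It always fixes $\overline{\mathbf w}=(1/N,\dots,1/N)$. By the theorem of Sinkhorn (1964), for each $W$ there is exactly one doubly stochastic matrix of the form

$$\mathbf F(W;T)_{ij}=\exp(\beta W_{ij}+a_i+b_j).$$

*Iterative softassign* is the dynamics $W\mapsto\mathbf F(W;T)$. Its equilibria are the positive critical points on $\mathcal B_N$ of

$$\Phi_\beta(W)=H(W)+\tfrac\beta2\|W\|^2 .$$

We will often use the scaled matrix $x=\beta W$, whose margins equal $\beta$. With $g(z)=\ln z-z$, the equilibrium condition says that there are *potentials* $u_i,v_j$ such that

$$g(x_{ij})=t_{ij},\qquad t_{ij}:=u_i+v_j. \tag{1}$$

The Hessian of $\Phi_\beta$ on $\mathcal Z$ is $-\beta Q$, where

$$Q(X,Y)=\sum_{i,j}\Big(\frac1{x_{ij}}-1\Big)X_{ij}Y_{ij},\qquad Q(X)=Q(X,X). \tag{2}$$

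The *index* of an equilibrium is the largest dimension of a subspace of $\mathcal Z$ on which $Q$ is negative definite.

Differentiating $\ln\mathbf F$ shows that the Jacobian $J$ at an equilibrium satisfies $\sum (JX)_{ij}Y_{ij}/x_{ij}=\langle X,Y\rangle$ for $X,Y\in\mathcal Z$. Hence $J$ has positive eigenvalues, and the index counts those greater than one. We call an equilibrium *stable* if its index is zero. This includes every Lyapunov stable equilibrium and every local maximum of $\Phi_\beta$. If $Q$ is positive definite, the equilibrium is attractive.

A matrix $W\in\mathcal B_N$ with $\|W\|^2=\rho\in(1,N)$ is *extremal* if it has the largest entropy among the matrices of $\mathcal B_N$ with squared norm $\rho$. The values $\rho=1$ and $\rho=N$ admit only $\overline W$ and the permutation matrices, respectively.

Finally, let $E$ stand for an all-ones block of the appropriate size. For $\ell\in\{0,1\}$, we say that $W$ has *type* $(s,\ell)$ if permutations of its rows and of its columns bring it to the form

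$$\begin{pmatrix} aI+b_{11}(E-I)&b_{12}E&b_{13}E\\ b_{12}E&\tilde a&b_{23}E\\ b_{13}E&b_{23}E&b_{33}E\end{pmatrix}, \tag{3}$$

with diagonal blocks of orders $s$, $\ell$ and $N-s-\ell$. Empty blocks are allowed.

## 3 Critical temperature of iterative softassign

Let $T_*(N)$ be the supremum of the temperatures at which ISM has an equilibrium other than $\overline{\mathbf w}$, and let $\beta_*=1/T_*(N)$.

**Lemma 3.1** *We have $\beta_*\ge\ln N$, and every positive $W\in\mathcal B_N$ satisfies*

$$\langle W-\overline W,\ln W\rangle\ge\beta_*\|W-\overline W\|^2. \tag{4}$$

Proof: A positive probability vector with exactly two coordinate values $\gamma_1>\gamma_2$ is an ISM equilibrium precisely at the temperature $(\gamma_1-\gamma_2)/\ln(\gamma_1/\gamma_2)$. All equilibria other than $\overline{\mathbf w}$ are of this kind (Tiňo, 2007, theorem 4.2). The logarithmic mean increases in both arguments, and $\gamma_1<1$, $\gamma_2<1/N$. Hence $T_*(N)\le1/\ln N$.

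We prove (4) row by row. The function

$$f(\mathbf w)=\sum_i (w_i-1/N)\ln w_i-\beta_*\|\mathbf w-\overline{\mathbf w}\|^2$$

tends to $+\infty$ at the boundary of the simplex. At a minimizer, $\ln w_i-1/(Nw_i)-2\beta_*w_i$ does not depend on $i$. This expression is strictly concave in $w_i$, so the minimizer has at most two coordinate values. It is therefore $\overline{\mathbf w}$, where $f=0$, or an ISM equilibrium at some $T\le T_*(N)$. In the latter case $f=(1/T-\beta_*)\|\mathbf w-\overline{\mathbf w}\|^2\ge0$. *Q.E.D.*

**Theorem 3.2** *For every $N\ge2$, the supremum of the temperatures at which ISA has an equilibrium other than $\overline W$ equals $T_*(N)$.*

Proof: If $\ln W-\beta W$ is orthogonal to $\mathcal Z$, then

$$\langle W-\overline W,\ln W\rangle=\beta\|W-\overline W\|^2. \tag{5}$$

For $W\ne\overline W$, (4) gives $\beta\ge\beta_*$. Conversely, the circulant matrix generated by an ISM equilibrium is an ISA equilibrium at the same temperature. *Q.E.D.*

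**Lemma 3.3** *Let $W$ be extremal, with $\|W\|^2=\rho$.*

1. *Every $W'\in\mathcal B_N$ with $\|W'\|^2\ge\rho$ satisfies*
$$H(W)-H(W')\ge\tfrac12(\ln N)\,(\|W'\|^2-\rho). \tag{6}$$
2. *$W$ is an equilibrium of ISA for a unique $\beta$, and $\beta\ge\ln N$. Moreover, $Q(X)\ge0$ for all $X\in\mathcal Z$ with $\langle X,W\rangle=0$. In particular, the index of $W$ is at most one.*

Proof: 1. By (4), $\Phi_{\beta_*}$ does not increase along the segment from $\overline W$ to $W'$. This segment contains a matrix of squared norm $\rho$, whose entropy is at most $H(W)$. Hence $\Phi_{\beta_*}(W)\ge\Phi_{\beta_*}(W')$, which implies (6).

2. Suppose that $W$ has a zero entry. Since $W$ is not a vertex of $\mathcal B_N$, there is $X\in\mathcal Z$ with $\|X\|=1$ supported on the positive entries of $W$. The matrix $(1-\epsilon)(W+\tau X)+\epsilon\overline W$ has squared norm

$$1+(1-\epsilon)^2\big(\rho-1+2\tau\langle W,X\rangle+\tau^2\big).$$

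Let $\epsilon\downarrow0$. If $\langle W,X\rangle\neq0$, this equals $\rho$ for some $\tau=O(\epsilon)$. Otherwise it equals $\rho$ for two opposite values $\tau=O(\sqrt\epsilon)$, and we take one for which the first-order change of $H$ is nonnegative. In both cases $H(W+\tau X)\ge H(W)-O(\epsilon)$. Mixing with $\overline W$ then adds at least $(\epsilon/N)\ln(N/\epsilon)-O(\epsilon)$ to the entropy, which contradicts extremality.

So $W$ is positive. As $W\ne\overline W$, the norm constraint is regular at $W$. The claims now follow from the first- and second-order Lagrange conditions, (5) and lemma 3.1. *Q.E.D.*

## 4 Large entries of equilibria

In this section and the next, $x=\beta W$ is an equilibrium with $\beta\ge\beta_0$, where $\beta_0$ is a sufficiently large absolute constant. Statements about extremal matrices also assume that $N$ is sufficiently large, which gives $\beta\ge\beta_0$ by lemma 3.3. From now on, constants implied by $O(\cdot)$ are absolute.

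For $t\le-1$, let $S(t)\le1\le L(t)$ be the two solutions of $g(z)=t$, and let $D=L-S$. For $t<-1$,

$$S'=\frac S{1-S},\qquad L'=-\frac L{L-1}.$$

Put $K=32e^4$. An entry is *large* if $x_{ij}>1$. A large entry is *weak* if $x_{ij}\le4$ and *strong* otherwise. A strong entry is *frozen* if $x_{ij}\ge\beta-K$. Large entries equal $L(t_{ij})$ and all others equal $S(t_{ij})$.

The *excess* of a line is the sum of $D(t_{ij})$ over its large entries. Row $i$ has excess $\beta-\sum_jS(u_i+v_j)$, so a higher potential means a smaller excess. In particular, rows without large entries all have the highest potential and are identical. The same holds for columns.

By (1), the matrix $p_{ij}=e^{t_{ij}}=x_{ij}e^{-x_{ij}}$ has rank one. We have

$$p_{ij}\le\min(1,x_{ij}),\qquad\text{and}\qquad x_{ij}\le e^4p_{ij}\ \text{ unless $(i,j)$ is strong}. \tag{7}$$

Let $\lambda_i$ and $\tilde\lambda_j$ be the row and column sums of $p$, and let $\Lambda$ be its total. With $\mu_i=\lambda_i/\Lambda$ and $\nu_j=\tilde\lambda_j/\Lambda$, we have $p_{ij}=\Lambda\mu_i\nu_j$.

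**Lemma 4.1** *If two large entries share a line, both are at most $3\beta/4$.*

Proof: By symmetry, suppose that $x_{kj}>3\beta/4$ and $1<x_{ij}<\beta/4$. Then

$$u_i-u_k>g(\beta/4)-g(3\beta/4)=\beta/2-\ln3 .$$

For $l\ne j$ we have $x_{kl}<\beta/4$ and $g(x_{kl})<-1-\beta/2+\ln 3<g(\beta/4)$. This forces $x_{kl}<1$. By (7), $x_{kl}\le3e^{4-\beta/2}x_{il}$. Summing over $l\neq j$ gives $\beta-x_{kj}\le3\beta e^{4-\beta/2}<1$. But $\beta-x_{kj}\ge x_{ij}>1$. *Q.E.D.*

To find unstable directions, we perturb the large entries and repair the margins by a flow of small energy, as in Thomson's principle for electrical networks (Doyle and Snell, 1984). Let $r(t)=1/S(t)-1$. This function is nonnegative, decreasing and at most $e^{-t}$. For a matrix $Z$ and a large entry $\alpha$, define

$$\mathcal E(Z)=\sum_{i,j}r(t_{ij})Z_{ij}^2,\qquad \omega_\alpha=\frac1{|D'(t_\alpha)|}=\frac1{S'(t_\alpha)+|L'(t_\alpha)|}.$$

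If $L>4$, then $S<1/10$, so $S'+|L'|<2$. If $1<L\le4$, then $|L'|/S'\le L/S=e^{L-S}<55$. Here we used $L+S\ge2$, which holds because $L$ and $S$ have logarithmic mean one. Thus

$$\omega_\alpha\ge\tfrac12\ \text{ for strong }\alpha,\qquad \omega_\alpha\ge r(t_\alpha)/56\ \text{ for weak }\alpha. \tag{8}$$

**Lemma 4.2** *Let $Y$ be supported on the large entries, with row sums $y_i$ and column sums $\tilde y_j$.*

1. *If $Z$ has the same margins as $Y$, then $Q(Y-Z)\le\mathcal E(Z)-\sum_\alpha\omega_\alpha Y_\alpha^2$.*
2. *There is such a $Z$, linear in $Y$, with $\mathcal E(Z)\le\sum_iy_i^2/\lambda_i+\sum_j\tilde y_j^2/\tilde\lambda_j$.*

Proof: 1. Compare the two sides entry by entry. They agree at entries that are not large. At a large entry, $1/x-1=-1/|L'|$ and $r=1/S'$. The claim there is the Cauchy–Schwarz inequality

$$\frac{Y^2}{S'+|L'|}\le\frac{Z^2}{S'}+\frac{(Y-Z)^2}{|L'|}.$$

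2. Let $y=\sum_iy_i$ and $Z_{ij}=y_i\nu_j+\mu_i\tilde y_j-y\mu_i\nu_j$. This matrix has the required margins, and

$$\mathcal E(Z)\le\sum_{i,j}\frac{Z_{ij}^2}{p_{ij}}=\sum_i\frac{y_i^2}{\lambda_i}+\sum_j\frac{\tilde y_j^2}{\tilde\lambda_j}-\frac{y^2}\Lambda .$$

*Q.E.D.*

When $Y$ is the matrix unit $\mathbf 1_{kl}$, the construction in part 2 gives the direction

$$V^{kl}=Y-Z=(\mathbf e_k-\mu)(\mathbf e_l-\nu)^\top, \tag{9}$$

where $\mathbf e_k$ is the $k$-th coordinate vector.

**Lemma 4.3** *If $W$ is stable or extremal, no two strong entries share a line. If $W$ is stable, all strong entries are frozen. If $W$ is extremal, all but at most one are frozen.*

Proof: Let $\Gamma$ be the bipartite graph whose vertices are the lines and whose edges are the strong entries, oriented from row to column. Call a line *soft* if its entries that are not strong sum to more than $K$. By (7), the sum of $p$ along a soft line is at least $32$. Let $\Gamma^*$ be the multigraph obtained by merging all soft vertices into one. Its circulations are the matrices supported on strong entries whose margins vanish on all lines that are not soft. Loops count as cycles.

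Let $Y$ be a linear combination of at most two cycles of $\Gamma^*$. At most four edges of its support meet any soft line. Lemma 4.2 and (8) give

$$Q(Y-Z)\le\Big(\frac{2\cdot4}{32}-\frac12\Big)\|Y\|^2=-\frac14\|Y\|^2 .$$

Hence $\Gamma^*$ has no cycle if $W$ is stable, and at most one if $W$ is extremal.

An isolated edge of $\Gamma$ that is not frozen becomes a loop of $\Gamma^*$. It therefore remains to exclude a component $\mathcal C$ of $\Gamma$ with two or more edges. By lemma 4.1, its edges are at most $3\beta/4$, so its leaves are soft. Since $\mathcal C$ has a cycle or two leaves, it produces a cycle of $\Gamma^*$. This settles the stable case.

Let $W$ be extremal. Merging $k\ge1$ vertices of a connected graph raises its cycle rank by $k-1$. Two possibilities remain:

- $\mathcal C$ is a path whose only soft vertices are its ends;
- $\mathcal C$ has at most one soft vertex and is a cycle, possibly with one pendant path.

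Note that at a vertex of degree two that is not soft, both edges are at least $\beta/4-K\ge\beta/5$.

*The path.* Transposing if necessary, let the path start at row $i$, with edges $(i,j)$ and $(k,j)$. Then $a=W_{ij}$ and $b=W_{kj}$ are at least $1/5$. Move all of $b$ from $(k,j)$ to $(i,j)$. For each $l\ne j$, move the fraction $b/(1-a)$ of $W_{il}$ to $(k,l)$. The result is doubly stochastic, and the squared norm has increased by at least

$$2ab-\sum_{l\ne j}W_{il}^2\ge\frac2{25}-4T .$$

Mass was only redistributed between two rows within each column, so the entropy has changed by at most $2\ln2$. For large $N$ this contradicts (6).

*The cycle.* Every edge of the cycle has an endpoint of degree two that is not soft, so these entries of $x$ lie in $[\beta/5,\beta]$. Let $X\in\mathcal Z$ alternate between $+1$ and $-1$ along the cycle and vanish elsewhere. Then $Q(X)<0$, so $\langle X,x\rangle\ne0$ by lemma 3.3. By (1),

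$$|\langle X,x\rangle|=|\langle X,\ln x\rangle|\le\tfrac12\|X\|^2\ln5 .$$

Put $\tau=-2\langle X,x\rangle/\|X\|^2$. Then $0<|\tau|\le\ln5$, and $W'=T(x+\tau X)\in\mathcal B_N$ has the same norm as $W$. The scaled entries on the cycle stay above one along the segment from $W$ to $W'$. So $\Phi_\beta$ is strictly convex on this segment, with zero derivative at $W$. It follows that $H(W')>H(W)$, a contradiction. *Q.E.D.*

For the rest of this section, $W$ is stable or extremal. Call a line *free* if it has no strong entry. Let $m$ be the number of free rows, which is also the number of free columns. By lemma 4.1, a weak entry never shares a line with a frozen one.

If $(i,j)$ is frozen, the other entries of row $i$ sum to $\beta-x_{ij}$, and so do those of column $j$. By (7) and $\Lambda\le N\beta$,

$$(\beta-x_{ij})^2\le e^8\lambda_i\tilde\lambda_j=e^8\Lambda p_{ij}=O(N\beta^2e^{-\beta}). \tag{10}$$

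Call a large entry $\alpha$ *loose* if some $Z$ with the margins of $\mathbf 1_\alpha$ has $\mathcal E(Z)\le\omega_\alpha/3$. By lemma 4.2 and the inequality $\mathcal E(Z+Z')\le2\mathcal E(Z)+2\mathcal E(Z')$, one loose entry forces index at least one, and two force index at least two. A strong entry that is not frozen is loose, since lemma 4.2 gives $\mathcal E(Z)\le1/16$.

Put $n=600$.

**Lemma 4.4** *If $m>2n+1$, then at least $n$ rows have no large entry, and every weak entry is loose.*

Proof: Choose $n$ rows and $n$ columns of highest potential and call them *top* lines. Let $(i,j)$ be a weak entry on no top line. With $k$ and $l$ ranging over the top rows and top columns, set

$$Z=\frac1n\sum_l\mathbf 1_{il}+\frac1n\sum_k\mathbf 1_{kj}-\frac1{n^2}\sum_{k,l}\mathbf 1_{kl}.$$

This matrix has the margins of $\mathbf 1_{ij}$. Since $r$ is decreasing, $\mathcal E(Z)\le3r(t_{ij})/n$. By (8), the entry is loose. Hence at most one weak entry lies on no top line.

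Let $\varepsilon$ be the largest excess of a top row and $\tilde\varepsilon$ the largest excess of a top column. At least $m-n-1$ free rows are not top rows and have all their large entries in top columns. Each of them has excess at least $\varepsilon$. Therefore $(m-n-1)\varepsilon\le n\tilde\varepsilon$, and symmetrically $(m-n-1)\tilde\varepsilon\le n\varepsilon$. As $m-n-1>n$, we get $\varepsilon=\tilde\varepsilon=0$. So the top lines have no large entries, and both claims follow. *Q.E.D.*

When $m$ is small, stable and extremal matrices need different arguments.

**Lemma 4.5** *If $W$ is stable and has a weak entry, then $m=1$.*

Proof: All weak entries lie in the $m\times m$ block of free lines, so $m\ge1$. By lemma 4.4, $m\le2n+1$. We show that any two free rows are equal. The same then holds for free columns, so the entire block is weak. If $m\ge2$, a $2\times2$ pattern of alternating signs in the block makes $Q$ negative, which is impossible.

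Suppose that $i$ and $k$ are unequal free rows, with $h=u_i-u_k\ge0$. Put

$$y_j=x_{kj}-x_{ij},\qquad \zeta_j=\ln(x_{kj}/x_{ij})=y_j-h,$$

where the last equality is (1). Since $\sum_jy_j=0$, we have $\delta:=\max_jy_j>0$. Let $y_l=\delta$.

If $(k,j)$ is not large, then $x_{ij}\ge S(t_{ij})\ge S(t_{kj})=x_{kj}$. So $y_j\le0$, and $x_{ij}=x_{kj}e^{h-y_j}$ gives $|y_j|\ge hx_{kj}$. Consequently $(k,l)$ is weak, column $l$ is free, $\delta\le4$, and

$$h(\beta-4m)\le\sum_j|y_j|\le2m\delta .$$

Thus $h=O(\delta/\beta)$, every $\zeta_j$ is $O(\delta)$, and $\zeta_l\ge\delta/2$.

Let $X\in\mathcal Z$ have $y$ in row $i$, $-y$ in row $k$, and zeros elsewhere. Then $x+X$ is $x$ with these two rows exchanged, so $g(x+X)-g(x)$ is orthogonal to $\mathcal Z$. Subtract this matrix from $(1/x-1)X$ in (2). With $\varphi(z)=e^z-1-z$, we obtain

$$Q(X,V)=\sum_j\big[\varphi(\zeta_j)V_{ij}+\varphi(-\zeta_j)V_{kj}\big],\qquad V\in\mathcal Z. \tag{11}$$

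In particular,

$$Q(X)=\sum_jy_j\big[\varphi(\zeta_j)-\varphi(-\zeta_j)\big]=O(\delta^4).$$

Now take $V=V^{kl}$ from (9). We have $\lambda_k,\tilde\lambda_l\ge e^{-4}\beta$, so $Q(V)\le2e^4/\beta$ by lemma 4.2. Also $\nu_j=p_{kj}/\lambda_k=O(1/\beta)$ for all $j$, and likewise for $\mu$. Hence $\sum_j\nu_j\zeta_j^2=O(\delta^2/\beta)$, and (11) gives

$$Q(X,V)=\varphi(-\zeta_l)+O(\delta^2/\beta)\ge e^{-4}\delta^2/10 .$$

Since $Q$ is positive semidefinite, $Q(X,V)^2\le Q(X)Q(V)=O(\delta^4/\beta)$. This is false for large $\beta$. *Q.E.D.*

**Lemma 4.6** *If $W$ is extremal and has a weak entry, then $\beta\ge N^{1/3}$ and $m>2n+1$.*

Proof: Let $(i,j)$ be weak. If $m=0$, both of its lines would contain the only strong entry that is not frozen, which is impossible. So there are a free row $k$ and a free column $l$. By (7),

$$p_{kl}=p_{ij}\,\frac{\lambda_k\tilde\lambda_l}{\lambda_i\tilde\lambda_j}\ge e^{-12}.$$

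Define $W'\in\mathcal B_N$ by setting $W'_{kl}=1$, clearing the rest of row $k$ and column $l$, and adding

$$\delta_{ab}=\frac{W_{al}W_{kb}}{1-W_{kl}}$$

to each entry with $a\ne k$, $b\ne l$. Entries of $W$ on free lines are at most $4T$, so $\|W'\|^2\ge\|W\|^2+1-8T$.

On $\mathcal B_N$, the function $U\mapsto\sum U_{ab}\ln(\beta U_{ab}/p_{ab})$ differs from $-H$ by a constant. We bound its increase from $W$ to $W'$.

At $W$ its terms are $W_{ab}x_{ab}\ge0$. At $W'$, row $k$ and column $l$ contribute at most $\ln\beta+12$. For the other entries, (7) and $p_{al}p_{kb}=p_{ab}p_{kl}$ give $\beta\delta_{ab}\le2e^8Tp_{ab}\le x_{ab}$. So $W'_{ab}\le2W_{ab}$, and the corresponding term increases by at most $\delta_{ab}(2+x_{ab})$. We have $\sum\delta_{ab}\le1$. The strong entries lie in distinct rows and $\delta_{ab}\le8TW_{al}$, so they contribute at most $8$ to $\sum\delta_{ab}x_{ab}$. The remaining entries contribute at most $4$. Altogether,

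$$H(W)-H(W')\le\ln\beta+26 .$$

By (6), $\ln\beta+26\ge\frac12(1-8T)\ln N$. Hence $\beta\ge N^{1/3}$ for large $N$.

By (10), the entries of row $k$ in columns with a frozen entry now sum to at most one. There are at most $m+1$ other columns. Thus $\beta\le1+4(m+1)$, which gives $m>2n+1$. *Q.E.D.*

**Corollary 4.7** *If $W$ is stable or extremal, no two large entries share a line, and at most one large entry is not frozen.*

Proof: For stable $W$, use lemmas 4.3 and 4.5. For extremal $W$, lemmas 4.4 and 4.6 show that every large entry that is not frozen is loose, so there is at most one. In both cases lemma 4.1 completes the proof. *Q.E.D.*

## 5 Shape of stable equilibria and of maximum entropy matrices

In the next three lemmas, no two large entries of $x$ share a line. We permute the columns so that all large entries lie on the diagonal.

**Lemma 5.1** *The matrix $x$ is symmetric, and the potentials can be chosen with $v=u$.*

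Proof: Let $i$ maximize $u_i-v_i$. For $j\ne i$,

$$x_{ij}=S(u_i+v_j)\ge S(u_j+v_i)=x_{ji}.$$

Row $i$ and column $i$ have the same sum, so equality holds throughout. Hence $u_j-v_j$ does not depend on $j$. Shifting $u$ and $v$ by opposite constants makes it zero. *Q.E.D.*

Now $u_j\le-1/2$ for all $j$. For $z<-1/2$, define

$$R(z)=\sum_jS(z+u_j),\qquad G(z)=R(z)+D(2z).$$

If $x_{ii}$ is large, then $u_i<-1/2$ and $G(u_i)=\beta$.

**Lemma 5.2** *The index is at least the number of $i$ for which $x_{ii}$ is large and $G'(u_i)>0$.*

Proof: Let $\mathcal P$ be the set of these $i$. For $\epsilon>0$, put $A_{ij}=S'(u_i+u_j-\epsilon)$ and $R_i=\sum_jA_{ij}$. Since $G'(u_i)=R'(u_i)-2/\omega_{ii}$, we can choose $\epsilon$ so small that $2/R_i<\omega_{ii}$ for all $i\in\mathcal P$.

The Lambert series $S(t)=\sum_{k\ge1}k^{k-1}e^{kt}/k!$, valid for $t\le-1$ (Corless et al., 1996), shows that $A$ is a sum of positive semidefinite matrices of rank one. Let $B=\operatorname{diag}(R_i)+A$. For a vector $y$ supported on $\mathcal P$, put $\xi=B^{-1}y$ and $Z_{ij}=A_{ij}(\xi_i+\xi_j)$. Then $Z$ has the margins of $Y=\operatorname{diag}(y)$. Since $r(t_{ij})\le1/A_{ij}$ and $B\succeq\operatorname{diag}(R_i)$,

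$$\mathcal E(Z)\le\sum_{i,j}A_{ij}(\xi_i+\xi_j)^2=2y^\top B^{-1}y\le\sum_i\frac{2y_i^2}{R_i}.$$

By lemma 4.2, $Q(Y-Z)<0$ whenever $y\ne0$. *Q.E.D.*

**Lemma 5.3** *On the half-line where $L(2z)>4$, the equation $G(z)=\beta$ has at most two solutions. If it has two, then $G'>0$ at the greater one.*

Proof: Write $G'=R'-2\eta$, with $\eta(z)=|D'(2z)|>1$. From $S''/S'=(1-S)^{-2}\ge1$ we get $(\ln R')'\ge1$. On the half-line, with $S<1/10$ and $L>4$ evaluated at $2z$,

$$\eta'=\frac{2S}{(1-S)^3}+\frac{2L}{(L-1)^3}<1<\eta .$$

So $R'/\eta$ is strictly increasing. Hence $G'$ has at most one zero, and it passes there from negative to positive values. The claims follow from Rolle's theorem. *Q.E.D.*

We can now prove the two main results.

**Theorem 5.4** *There is an absolute constant $T_0>0$ such that, for all $N\ge2$ and $T\le T_0$, every stable equilibrium of ISA has type $(s,0)$ for some $0\le s\le N$. In (3) one can take $a\ge1-KT$ and $b_{33}\le4T$. For all sufficiently large $N$, the same holds at every temperature.*

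Proof: Take $T_0=1/\beta_0$. By corollary 4.7, lemmas 5.1–5.3 apply. If two frozen entries had different potentials, lemmas 5.2 and 5.3 would give a positive index. So the rows with a frozen entry share one potential. The other rows are free by lemma 4.3. By lemma 4.5, either there is only one of them, or they have no large entries and so share one potential. The form (3) with $\ell=0$ now follows from (1).

If $\ln N\ge\beta_0$ and $T>T_0$, then $\overline W$ is the only equilibrium, by lemma 3.1 and theorem 3.2. *Q.E.D.*

**Theorem 5.5** *There is an absolute constant $N_0$ such that the following holds for all $N\ge N_0$ and all $\rho\in[1,N]$. Every matrix of maximum entropy in $\{W\in\mathcal B_N:\|W\|^2=\rho\}$ has type $(s,0)$ or $(s,1)$ for some $s$.*

Proof: The cases $\rho=1$ and $\rho=N$ are trivial, so let $W$ be extremal. Its index is at most one, and lemmas 5.1–5.3 apply by corollary 4.7. The rows without large entries share one potential. By (1), it suffices to show that the rows with a large entry share one potential too, with at most one exception.

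Suppose there is no weak entry. By lemma 5.3, these potentials take at most two values. If they take two, lemma 5.2 shows that the greater one occurs only once.

Suppose $x_{ii}$ is weak. It is the only weak entry, by corollary 4.7. By lemmas 4.6 and 4.4, at least $n$ rows have potential at least $u_i$. Hence, by (8),

$$G'(u_i)\ge(n-112)\,S'(2u_i)>0 .$$

By lemma 5.2, $G'(u_k)\le0$ for every strong entry $x_{kk}$. By lemma 5.3, all these $u_k$ coincide. *Q.E.D.*

The seven numbers in (3) satisfy three row-sum equations and the norm constraint. For each $s$, at most three free parameters remain. Theorem 5.5 also describes every maximizer on $\mathcal B_N$ of $H(W)+\Psi(\|W\|^2)$, for an arbitrary function $\Psi$.

The exceptional row cannot be dispensed with. To show this, write

$$\Delta(W)=N\ln N-H(W)=\sum_{i,j}\psi(W_{ij}),\qquad \psi(w)=w\ln(Nw)-w+\frac1N\ge0 .$$

Note that $\psi(1/N)=\psi'(1/N)=0$ and $\psi''(w)=1/w$.

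**Proposition 5.6** *For $\rho=9/4$ and all sufficiently large $N$, every extremal matrix has three rows with distinct maxima. Hence all three blocks of (3) are present.*

Proof: Let $\mathbf b$ be the uniform probability vector in dimension $N-1$. Take the direct sum of the matrix $(1)$ and

$$E/(N-1)+\tau(\mathbf e_1-\mathbf b)(\mathbf e_1-\mathbf b)^\top,\qquad \tau=\frac{N-1}{2(N-2)}.$$

It has squared norm $9/4$ and $\Delta=\frac32\ln N+O(1)$. So an extremal $W$ has $\Delta(W)\le\frac32\ln N+O(1)$.

Entries $w\le N^{-1/2}$ satisfy $(w-1/N)^2\le2N^{-1/2}\psi(w)$. They contribute $o(1)$ to $\|W-\overline W\|^2=5/4$. The other entries satisfy $\psi(w)\ge w(\frac12\ln N-1)$, so their sum is $O(1)$. Those among them that are at most $1/\ln N$ therefore contribute $o(1)$ as well.

The entries exceeding $1/\ln N$ thus have squares summing to $5/4+o(1)$, so there are at least two of them. They satisfy $\psi(w)\ge(1-o(1))w\ln N$, so their sum is at most $3/2+o(1)$. If they were all equal, their sum would be at least $\sqrt{5/2}-o(1)$, which is too much. So they take at least two values. Since $T\le1/\ln N$, they are large and lie in distinct rows. There are only $O(\ln N)$ of them, so some row contains none. *Q.E.D.*

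## 6 Number of stable equilibria

A *partial assignment* is a set $\pi$ of cells, possibly empty, no two of which share a line. Let $\mathcal U_\pi$ be the convex set of positive matrices $x$ with margins $\beta$ whose entries are at least $\beta-1/4$ on $\pi$ and at most $1/2$ elsewhere.

**Lemma 6.1** *The set $\mathcal U_\pi$ contains at most one scaled equilibrium, and any such equilibrium is attractive.*

Proof: Let $x\in\mathcal U_\pi$ and $X\in\mathcal Z\setminus\{0\}$. For $(i,j)\in\pi$, the Cauchy–Schwarz inequality gives $X_{ij}^2\le\frac14\sum_{l\ne j}X_{il}^2/x_{il}$. Outside $\pi$ we have $1/x-1\ge1/(2x)$. Hence

$$Q(X)\ge\frac14\sum_{(i,l)\notin\pi}\frac{X_{il}^2}{x_{il}}>0 .$$

So $x\mapsto\Phi_\beta(Tx)$ has a negative definite Hessian throughout $\mathcal U_\pi$. *Q.E.D.*

**Theorem 6.2** *Let $N$ be sufficiently large and*

$$\ln N+3\ln\ln N\le 1/T\le2\ln N-3\ln\ln N .$$

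*Sending a matrix to the set of its entries greater than $1/2$ is a bijection from the stable equilibria of ISA onto the partial assignments. All these equilibria are attractive, and their number is*

$$\sum_{s=0}^N\binom Ns^2s!\,.$$

Proof: Uniformly in the stated range,

$$N\beta^2e^{-\beta}\to0\qquad\text{and}\qquad \beta^2e^\beta/N^2\to0. \tag{12}$$

By lemma 6.1, it suffices to show that every stable equilibrium lies in some $\mathcal U_\pi$, and that every $\mathcal U_\pi$ contains an equilibrium.

Let $x$ be stable, in the form given by theorem 5.4, and let $\pi$ be the set of its frozen entries. By (10) and (12), these entries are $\beta-o(1)$. It remains to bound the constant value $x_{kk}$ on the free block, if there is one. If $m\ge N/2$, then $x_{kk}\le2\beta/N$. Otherwise $x_{ki}\le2\beta/N$ for each frozen entry $(i,i)$. Since $p_{ii}\ge e^{-\beta}$,

$$x_{kk}\le e^4p_{kk}=e^4p_{ki}^2/p_{ii}=O(\beta^2e^\beta/N^2)=o(1).$$

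So $x\in\mathcal U_\pi$.

For existence, let $\pi$ consist of the first $s$ diagonal cells, and put $m=N-s$. If $s=0$, take $\overline W$. Otherwise, for $\sigma\in[0,1/4]$ define $u$ by $2u=g(\beta-\sigma)$. Then $e^{-\beta}\le e^{2u}\le2\beta e^{-\beta}$.

Suppose $m\ge1$. As $v$ increases from $-\infty$ to $g(1/2)/2$, the quantity $sS(u+v)+mS(2v)$ increases from $0$ to at least $\frac12Ne^{-\beta/2}$. The latter exceeds $\beta$ by (12). So the quantity equals $\beta$ at a unique $v$, which depends continuously on $\sigma$. Put

$$f(\sigma)=(s-1)S(2u)+mS(u+v),$$

omitting the last term if $m=0$. From $e^t\le S(t)\le e^{1+t}$ and $me^{2v}\le\beta$ we get

$$0\le f(\sigma)\le eNe^{2u}+e\sqrt{N\beta}\,e^u=o(1).$$

Hence $f(\sigma)=\sigma$ for some $\sigma\in[0,1/4]$. Let $u_i=u$ for $i\le s$ and $u_i=v$ for $i>s$. The matrix with entries $\beta-\sigma$ on $\pi$ and $S(u_i+u_j)$ elsewhere has margins $\beta$, satisfies (1), and lies in $\mathcal U_\pi$. *Q.E.D.*

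Only $N!$ of these attractors are complete assignments. The term $s=N-1$ alone is $N$ times greater, so in this window almost all attractors of ISA are incomplete assignments.

## 7 Critical density for the second moment method in graph coloring

Consider colorings with $N$ equal color classes of a random graph with $c$ edges per vertex. The second moment of their number is governed by the maximum over $\mathcal B_N$ of

$$\frac{H(W)}N+c\ln\Big(1-\frac2N+\frac{\|W\|^2}{N^2}\Big). \tag{13}$$

The method breaks down when $\overline W$ ceases to be a maximizer. Let $c_N$ be the largest $c$ for which $\overline W$ maximizes (13). Achlioptas and Naor (2005, section 3) asked where this transition occurs, and placed it between $(N-1)\ln(N-1)$ and $(N-\frac12)\ln N-1$.

We use one inequality from their paper (proposition 10 and section 5). For $N\ge3$, every probability vector $\mathbf w$ has nonnegative *defect*

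$$\sum_j\psi(w_j)-\kappa\|\mathbf w-\overline{\mathbf w}\|^2\ge0,\qquad \kappa=\frac{N-1}{N-2}\ln(N-1). \tag{14}$$

Equality holds for the rows of the matrix $W^\circ$ with diagonal entries $1-1/N$ and all other entries $1/(N(N-1))$.

**Theorem 7.1** *For all sufficiently large $N$, the transition takes place on the segment from $\overline W$ to the identity matrix:*

$$c_N=\min_{1/N<a\le1}\ \frac{a\ln(Na)+(1-a)\ln\frac{N(1-a)}{N-1}}{\ln\Big(1+\frac{(Na-1)^2}{(N-1)^3}\Big)}.$$

*In particular, $c_N=(N-\frac12)\ln N-1+o(1)$.*

Proof: Write $q=\|W\|^2-1$ and $\Theta(q)=N\ln(1+q/(N-1)^2)$. Then

$$c_N=\inf_{W\ne\overline W}\frac{\Delta(W)}{\Theta(q)}.$$

On $[0,N-1]$ we have $\Theta'=(1+O(1/N))/N$. By (14) and its equality case, $c_N=N\kappa(1+O(1/N))$. As $W\to\overline W$, the ratio tends to $(N-1)^2/2>c_N$. So the infimum is attained at some $W\neq\overline W$, which maximizes $H+c_N\Theta(q)$.

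This $W$ is positive, because entropy has infinite slope at zero. It is therefore extremal, with

$$\beta=2c_N\Theta'(q)=2\ln N+o(1).$$

*All large entries are frozen.* There is no weak entry, by lemma 4.6. The second-order condition for a maximum of $H+c_N\Theta(q)$ gives

$$Q(X)\ge-\frac{2\langle W,X\rangle^2}{(N-1)^2}\ge-\frac{2N}{(N-1)^2}\|X\|^2,\qquad X\in\mathcal Z .$$

A strong entry $(k,l)$ that is not frozen would violate this, since $\|V^{kl}\|^2\le4$ and $Q(V^{kl})\le\frac1{16}-\frac12$.

Bring $W$ to symmetric form. It has $s$ frozen diagonal entries and $m=N-s$ identical free rows. As $W\ne\overline W$, we have $s\ge1$. The free rows have entries at most $1/m$, so $q\le s$. For distinct frozen $(i,i)$ and $(j,j)$,

$$W_{ij}\le e^4T\sqrt{p_{ii}p_{jj}}=O(N^{-2}).$$

So the off-diagonal mass in the rows with a frozen entry is at most $m+O(1)$. Consequently $N-q=O(m+1)$.

*There are no free rows.* Suppose $m\ge1$. The function $f(z)=c_N\Theta(z)-\kappa z$ is concave, with $f(0)=0$ and $f''=O(N^{-2}\ln N)$. By the equality case of (14), $f\le0$ at $z=\|W^\circ\|^2-1$, and hence also beyond that point. It follows that

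$$\Delta(W)-\kappa q=f(q)\le O(N^{-2}\ln N)\,q(N-q)=O(smN^{-2}\ln N).$$

The left side is the sum of the row defects. So the common free row $\mathbf w$ has defect $O(sN^{-2}\ln N)$.

The entries of $\mathbf w$ are at most $T$. The ratio $\psi(w)/(w-1/N)^2$ is decreasing, because $\psi''$ is, and it exceeds $2\kappa$ at $w=T$. Hence

$$\sum_j\psi(w_j)=O(sN^{-2}\ln N). \tag{15}$$

Since $\psi(w)>1/(10N)$ for $w\le 1/(2N)$, some column $j$ with a frozen entry has $w_j\ge1/(2N)$. By (10), $\tilde\lambda_j=O(\beta N^{-1/2})$, whereas a free column $l$ has $\tilde\lambda_l\ge e^{-4}\beta$. By (7), $w_l\ge e^{-4}w_j\tilde\lambda_l/\tilde\lambda_j$, which is at least a constant times $N^{-1/2}$. Then $\psi(w_l)\ge w_l$ contradicts (15).

Thus $m=0$ and $q=N-O(1)$. By (10), $x\in\mathcal U_\pi$ for the full diagonal $\pi$. By the uniqueness in lemma 6.1, $W$ is invariant under simultaneous permutations of rows and columns. It therefore lies on the stated segment, which gives the formula for $c_N$.

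Finally, both $W$ and $W^\circ$ have $q=N-O(1)$. Applying (14) to $W$ and its equality case to $W^\circ$ gives

$$c_N=\kappa\,\frac{(N-1)^2}N\Big(1+\frac1{2N}+O(N^{-2})\Big)=\Big(N-\frac12\Big)\ln N-1+o(1).$$

*Q.E.D.*

Discarding the column constraints thus loses about $\frac12\ln N$ in the threshold. The same asymptotic density appears in the work of Coja-Oghlan and Jaafari (2016) on the Potts antiferromagnet. Theorem 7.1 gives the exact limit of the unmodified second moment method. It does not improve the colorability bound of Coja-Oghlan and Vilenchik (2013), who count a restricted class of colorings.

## 8 Conclusions

Renormalizing both rows and columns leaves the critical temperature of iterative softmax unchanged. For large $N$, the stable equilibria of the resulting dynamics are softened partial assignments, and in an explicit temperature window each partial assignment occurs exactly once. For large $N$ the same analysis gives the shape of the maximum entropy doubly stochastic matrices at every norm, and the exact transition point of the Achlioptas–Naor functional.

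The constants $N_0$ and $1/T_0$ produced by our proofs are very large, and we have not tried to reduce them. We do not know whether the shapes in theorems 5.4 and 5.5 persist for all $N$ and $T$. The results concern the autonomous renormalization, and its interaction with the cost-driven weight updates of a full network is not treated here.

## References

D. Achlioptas and A. Naor. The two possible values of the chromatic number of a random graph. *Annals of Mathematics*, 162, 2005. arXiv:0706.1725.

J. Banks, C. Moore, J. Neeman, and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. In *Conference on Learning Theory*, 2016. arXiv:1607.01760.

A. Coja-Oghlan and N. Jaafari. On the Potts antiferromagnet on random graphs. *Electronic Journal of Combinatorics*, 23(4), 2016.

A. Coja-Oghlan and D. Vilenchik. Chasing the k-colorability threshold. In *54th IEEE Symposium on Foundations of Computer Science*, 2013. arXiv:1304.1063.

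R.M. Corless, G.H. Gonnet, D.E.G. Hare, D.J. Jeffrey, and D.E. Knuth. On the Lambert W function. *Advances in Computational Mathematics*, 5:329–359, 1996.

P.G. Doyle and J.L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

R.S. Ellis and K. Wang. Limit theorems for the empirical vector of the Curie–Weiss–Potts model. *Stochastic Processes and their Applications*, 35:59–79, 1990.

S. Gold and A. Rangarajan. Softmax to softassign: Neural network algorithms for combinatorial optimization. *Journal of Artificial Neural Networks*, 2(4):381–399, 1996.

J.J. Kosowsky and A.L. Yuille. The invisible hand algorithm: Solving the assignment problem with statistical physics. *Neural Networks*, 7(3):477–490, 1994.

T. Kwok and K.A. Smith. Optimization via intermittency with a self-organizing neural network. *Neural Computation*, 17:2454–2481, 2005.

A. Rangarajan, A. Yuille, and E. Mjolsness. Convergence properties of the softassign quadratic assignment algorithm. *Neural Computation*, 11:1455–1474, 1999.

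R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35:876–879, 1964.

P. Tiňo. Equilibria of iterative softmax and critical temperatures for intermittent search in self-organizing neural networks. *Neural Computation*, 19(4):1056–1081, 2007.

P. Tiňo. Bifurcation structure of equilibria of iterated softmax. *Chaos, Solitons & Fractals*, 41:1804–1816, 2009.
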